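\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\Ot}{\tilde{O}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The computational cost of selecting among nested\\ ridge and Lasso regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an ordering of $p$ predictors, Stokell and Shah fit penalised regressions on $K$ nested subsets at $L$ tuning parameters, and choose among them by validation. Their method relies on sharing computation between fits. We study how much can be shared, for one training set of size $n\le p$ and a test set of size at most $n$. For ridge regression with $K=p$, they use $O(Ln^2p)$ operations. We show that in exact real arithmetic, the deterministic cost of computing all test errors is $pn^{\omega-1}+pL$ up to a factor $n^{o(1)}$, where $\omega$ is the exponent of matrix multiplication. The lower bound of order $pn^{\omega-1}$ is unconditional. It holds even for returning the index of the best subset, with one tuning parameter and one test point. When $p=n^a$ with $a>1$, such selection therefore has the same cost exponent as a single fit if and only if $\omega=2$. For the Lasso, we show under the strong exponential time hypothesis that refitting every model from scratch is essentially optimal in the worst case. When $K\asymp p^\kappa$ and $L\asymp p^\ell$, with $0<\kappa\le1$ and $0\le\ell\le1$, no algorithm finds a fit within a constant factor of the best test error in time $(KLp)^{1-\epsilon}n^{O(1)}$.
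\end{abstract}

\section{Introduction}
Much of the work in a high-dimensional regression is spent on models that are later discarded. Given a response $Y\in\R^n$ and predictors $X\in\R^{n\times p}$, one computes ridge regression \citep{hoerl} or Lasso \citep{tibs} estimates,
\begin{equation}\label{eq:fits}
X^T(XX^T+\lambda I)^{-1}Y
\qquad\text{or}\qquad
\argmin_{b\in\R^p}\Big\{\frac1{2n}\|Y-Xb\|_2^2+\lambda\|b\|_1\Big\},
\end{equation}
for $L$ values of $\lambda$, and keeps the one that does best on held-out data.

\citet{ss} add a second dimension to this search. Given a tentative ranking of the variables, they repeat the fits on $K$ nested sets of top-ranked variables. Their oracle inequality shows that the statistical price is only logarithmic in $KL$, so the size of the search is limited mainly by computation. For ridge regression, they use rank-one updates to handle all $K=p$ subsets in $O(n^2p)$ operations per tuning parameter, which is the classical cost of one fit. For the Lasso, they reuse a solution until one of its active variables is removed, and observe large savings. It is natural to ask whether the factor $L$ can be removed for ridge regression, and whether either method can always search the subsets at about the cost of one fit.

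Work on dynamic linear algebra bears on these questions. When updates are known in advance, an inverse can be maintained in about $n^{\omega-1}$ operations per update \citep{sm,bns}, but this treats one $\lambda$ at a time. The characteristic polynomial of a generic matrix, which involves all $\lambda$ at once, can be maintained in about $n^2$ operations per rank-one update \citep{fs}. In the other direction, $n$ updates with vector-valued queries can multiply two matrices, and there are conditional lower bounds for algorithms that must answer before seeing later updates \citep{avw,jpw}. These do not settle our problem. Here all the data are available at the outset, $p$ may be far larger than $n$, and the output may be a single index. For the Lasso, the path in $\lambda$ can have exponentially many pieces \citep{my}, and \citet{sharma} uses such paths to study the hardness of tuning over an interval. Our problem has a finite grid and is solvable in polynomial time, so the question is which polynomial. In this respect it is closer to the work of \citet{bis} on kernel methods and neural networks.

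In this work we show that the two base procedures behave very differently. For ridge regression we determine the cost up to a factor $n^{o(1)}$. A grid of up to $n$ tuning parameters is essentially free, whereas for $p=n^a$ with $a>1$ the search over subsets is free only if $\omega=2$. For the Lasso we construct standardised designs on which, under the strong exponential time hypothesis, neither direction of the search admits a polynomial saving over refitting.

Section~\ref{sec:method} formulates the problem and gives the upper bounds. Section~\ref{sec:theory} contains the two lower bounds, which are our main results. We end with a discussion of their scope, and give the proofs in the Appendix.

\section{Methodology}\label{sec:method}
We first describe the selection problem, and then consider what can be achieved for each base procedure.

\subsection{Selecting among nested models}
Write $[j]=\{1,\ldots,j\}$, and label the variables in decreasing order of presumed importance. We are given training data $(Y,X)$, test data $(\Yt,Z)\in\R^{n'}\times\R^{n'\times p}$ with $1\le n'\le n$, and tuning parameters $\lambda_1>\cdots>\lambda_L>0$. We are also given sets $S_1\subset\cdots\subset S_K$, each of the form $[j]$. (\citealp{ss}, list these in the opposite order.) Let $\hat\beta^{k,l}\in\R^p$ be the estimate \eqref{eq:fits} using only the variables in $S_k$, with $\lambda=\lambda_l$, and put
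\[
E_{k,l}=\|\Yt-Z\hat\beta^{k,l}\|_2^2 .
\]
We call $(E_{k,l})$ the \emph{validation table}. The \emph{selection problem} is to return a pair $(k,l)$ minimising it.

For ridge regression we take $K=p$ and $S_k=[k]$, and count operations on real numbers. For each input size, an algorithm is a finite \emph{algebraic computation tree}. It may add, subtract, multiply and divide, use arbitrary real constants, and branch on whether a quantity is negative, zero or positive. It never divides by zero, and writing an output counts as an operation. For the Lasso, the data are rational and we use ordinary running time.

\subsection{Application to Lasso regression}\label{sec:lasso}
The Lasso residual is the Euclidean projection of $Y$ onto $\{r:\|X^Tr\|_\infty\le n\lambda\}$. This is a convex problem in only $n$ variables. For data with $O(\log p)$-bit entries, the ellipsoid method \citep{gls} solves it with a number of passes over $X$ that is polynomial in $n$ and $\log p$. Refitting every model thus takes time $KLp\,(n\log p)^{O(1)}$.

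The rule of \citet{ss} moves from large subsets to small ones, and refits only when an active variable has been dropped. It is provably effective for the size-biased orderings used in their simulations. In these, variables are drawn without replacement with probabilities proportional to weights $\rho_j>0$.

\begin{prop}\label{prop:random}
Fix any training data with $p\ge3$, any $\lambda>0$ and any subset sizes. Let the ordering be size-biased with $\max_j\rho_j/\min_j\rho_j\le\eta$. Suppose each fit returns a Lasso solution with at most $n$ nonzero entries, chosen without reference to the order of the remaining variables. Then the expected number of fits is at most $3+n\log(\eta p\log p)$.
\end{prop}

Solutions with at most $n$ nonzero entries always exist. The proof is an instance of backwards analysis \citep{seidel}. Theorem~\ref{thm:lasso} below shows that no comparable saving should be expected for arbitrary orderings.

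\subsection{Application to ridge regression}\label{sec:ridge}
Rather than repeating the computation for each $\lambda_l$, we treat $\lambda$ as an indeterminate and compute each test error as a rational function $E_k(\lambda)$.

Divide the variables into $\lceil p/n\rceil$ consecutive blocks of size at most $n$. Consider one block, with training columns $U$ and test columns $V$. Let $G=\sum_jX_jX_j^T$ and $H=\sum_jZ_jX_j^T$, where the sums are over all earlier columns. For diagonal matrices $\Pi,\Pi'$ with entries in $\{0,1\}$, consider the following linear system in $(\alpha,w,r,\gamma,w',E)$:
\begin{equation}\label{eq:system}
\begin{aligned}
(G+\lambda I)\alpha+U\Pi w&=Y, & (G+\lambda I)\gamma-H^Tr+U\Pi'w'&=0,\\
w-U^T\alpha&=0, & w'-U^T\gamma+V^Tr&=0,\\
H\alpha+V\Pi w+r&=\Yt,\qquad & E-\Yt^Tr+Y^T\gamma&=0.
\end{aligned}
\end{equation}
When $\Pi=\Pi'$ selects an initial part of the block, the equations on the left make $r$ the test residual. Those on the right then give $E=\|r\|_2^2$, although the system is linear.

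Adding a variable changes just two columns of the coefficient matrix, and no column changes twice. We can therefore split the models in the block into two halves, eliminate the columns that are constant within each half, and recurse. We eliminate using minimal kernel bases \citep{zls}, as in the determinant algorithm of \citet{lnz}. This keeps the total degree in $\lambda$ of order $n$ in every subproblem.

Let $\omega$ be the infimum of those $\theta$ for which $n\times n$ real matrices can be multiplied in $O(n^\theta)$ operations. The notation $\Ot$ hides powers of $\log n$.

\begin{thm}\label{thm:upper}
Let $\omega<\theta\le3$ and $p\ge n\ge n'$. For all real data and positive tuning parameters, the $p\times L$ ridge validation table can be computed deterministically in $\Ot(pn^{\theta-1}+pL)$ operations.
\end{thm}

Classical matrix multiplication suffices for $\theta=3$, and already replaces $Ln^2p$ by $\Ot(n^2p+pL)$. The recent bound $\omega\le9/4$ \citep{openai} gives $\Ot(pn^{5/4+\epsilon}+pL)$ for every $\epsilon>0$. The same bounds apply to cross-validation with a fixed number of equal folds.

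\section{Theory}\label{sec:theory}
Our first lower bound shows that Theorem~\ref{thm:upper} is essentially optimal, whatever the value of $\omega$.

\begin{thm}\label{thm:ridge}
Fix $\lambda>0$, $p\ge n\ge12$ and $n'\ge1$. Any algebraic computation tree that solves the ridge selection problem at this single $\lambda$, for all real data, performs at least
\[
10^{-4}\,p\,n^{\omega-1}
\]
multiplications and divisions on some input. Ties may be broken arbitrarily.
\end{thm}

Note that no complexity hypothesis is needed, and the algorithm is not required to compute any fit or any test error. The table determines the selected model and has $pL$ entries. Its cost therefore lies between constant multiples of $pn^{\omega-1}+pL$ and $n^\epsilon(pn^{\omega-1}+pL)$, for every $\epsilon>0$.

The proof has two parts. We construct data for which a constant fraction of the models nearly tie, and whose predictions encode of order $p/n$ independent matrix products. We then show that the sign tests resolving these ties yield an approximate algorithm for all of the products. The asymptotic sum inequality of \citet{schonhage} bounds the cost of such an algorithm from below. The second part draws on the study of simultaneous inequalities by \citet{rabin}, the use of leading terms by \citet{gkms}, and the derivative arguments of \citet{strassen} and \citet{bs}. See \citet{bkl} for earlier lower bounds for computation trees in terms of matrix multiplication.

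A single fit needs only one rectangular product $XX^T$ and one linear solve. This leads to the following comparison, where the cost exponent of a problem is the infimum of those $c$ for which $O(n^c)$ operations suffice.

\begin{cor}\label{cor:one}
Let $p=\lceil n^a\rceil$ with $a>1$ fixed. Ridge selection at one tuning parameter has cost exponent $a+\omega-1$. This equals the cost exponent of a single ridge fit on all variables if $\omega=2$, and is strictly larger otherwise.
\end{cor}

Thus the observation of \citet{ss} that all nested ridge models cost no more than one carries over to optimal exponents precisely when $\omega=2$.

For the Lasso we use the strong exponential time hypothesis, or SETH \citep{ip}. It states that for every $\epsilon>0$ there is a $w$ such that satisfiability of formulae with $\nu$ variables and clauses of size at most $w$ cannot be decided in time $O(2^{(1-\epsilon)\nu})$. Write $\lambda_{\max}=\|X^TY\|_\infty/n$.

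\begin{thm}\label{thm:lasso}
Assume SETH, and fix $\kappa\in(0,1]$, $\ell\in[0,1]$, $C\ge1$ and $\epsilon>0$. On Lasso problems with $K=\Theta(p^\kappa)$ and $L=\Theta(p^\ell)$, no algorithm running in time $(KLp)^{1-\epsilon}n^{O(1)}$ always returns a pair $(k,l)$ with
\[
E_{k,l}\le C\min_{k',l'}E_{k',l'}.
\]
This holds whichever solutions are used when the Lasso is not unique. It also holds under all of the following restrictions:
\begin{enumerate}
\item $n=(\log p)^{O(1)}$, $n'=1$, and all inputs are rationals with $O(\log p)$ bits;
\item $Y$ and the columns of $X$ are centred, and the columns have equal norms;
\item every $\lambda_l$ lies in $[\lambda_{\max}/3,\lambda_{\max}/2]$, and $L=1$ if $\ell=0$.
\end{enumerate}
\end{thm}

On these instances one fit takes time $p^{1+o(1)}$. Selection at a single $\lambda$ with $K\asymp p$ nevertheless needs essentially quadratic time, and with $L\asymp p$ it needs essentially cubic time. The ridge table for the same data and grid takes only $(pL)^{1+o(1)}$ arithmetic operations. Under the randomised form of SETH, the same proof rules out randomised algorithms.

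The reduction uses the idea of splitting a truth assignment into parts and listing each part \citep{williams,avw}. Here the subset chooses one part and the tuning parameter chooses another. The residual records the clauses satisfied by the two together, and a further variable enters the model exactly when it completes a satisfying assignment.

\section{Discussion}
We have determined, up to subpolynomial factors, the cost of the nested ridge validation table, and shown that in the worst case nested Lasso fits admit essentially no shared computation unless SETH fails.

Both lower bounds concern worst-case data and a single training and test split. The ridge results are for exact arithmetic, and we make no claim about the numerical stability of our algorithm. Theorem~\ref{thm:ridge} leaves room for faster randomised or approximate selection. In Theorem~\ref{thm:lasso} the subsets and the grid are part of the input, the grid is narrow, and the competing predictions differ by amounts that are polynomially small in $p$. The theorem does not cover a fixed additive tolerance in the test error. Proposition~\ref{prop:random} shows that randomness in the ordering removes the difficulty of searching over subsets when $n$ is small. It would be interesting to know whether noise in the response has a similar effect for a fixed ordering.

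\appendix
\section{Proof of Proposition~\ref{prop:random}}
Scale the weights to lie in $[1,\eta]$. The ordering can be generated by sorting independent exponential times $T_j$ with rates $\rho_j$. As $t$ decreases, the set $\{j:T_j\le t\}$ is a Markov process, and each member $j$ leaves it at rate $\rho_j/(e^{\rho_jt}-1)\le1/t$.

The stored solution depends only on the history of this process and has at most $n$ active variables. So active variables leave at total rate at most $n/t$. Over $1/(\eta p)\le t\le\log p$, the expected number of such departures is at most $n\log(\eta p\log p)$. The expected number of $T_j$ below this interval is at most one, and likewise above it. Every fit after the first requires a new departure of an active variable, which gives the bound. \qed

\section{Proof of Theorem~\ref{thm:upper}}
The degree of a row of a polynomial matrix is the largest degree of its entries. We use the following result of \citet[Sections~3 and~4]{zls}; see also \citet[Section~2.5]{np}.

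\medskip\noindent\textbf{Kernel bases.} \emph{Let $P$ be a matrix over $\R[\lambda]$ with $m$ nonzero rows and $O(m)$ columns, whose row degrees sum to at most $D$, where $D\ge m$. Let $F$ consist of $j<m$ linearly independent columns of $P$. One can compute a basis $N\in\R[\lambda]^{(m-j)\times m}$ of the left kernel of $F$, together with $NP$, such that the row degrees of $NP$ sum to at most $D$. This takes $m^{\theta-1}D(\log D)^{O(1)}$ operations, deterministically.}

\medskip\noindent Here $N$ is a minimal basis for the shift given by the row degrees of $P$. The statement combines their degree bound, their kernel algorithm and their algorithm for products with unbalanced degrees.

\begin{lem}\label{lem:replace}
Let $A,B\in\R[\lambda]^{m\times m}$ have the same last column, and let $f\in\R[\lambda]^m$. Suppose the row degrees of $(A,B,f)$ sum to at most $D$, where $D\ge\max(m,2)$. For $0\le k<m$, let $M_k$ take its first $k$ columns from $A$ and the rest from $B$, and suppose every $M_k$ is invertible over $\R(\lambda)$. Then the last entries of all the $M_k^{-1}f$ can be found, as ratios of polynomials of degree at most $D$, in $m^{\theta-1}D(\log D)^{O(1)}$ operations.
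\end{lem}

\begin{proof}
For $m=1$ the answer is $f/B$. Otherwise let $j=\lceil m/2\rceil$. The matrices $M_k$ with $k<j$ share columns $j,\ldots,m-1$ of $B$. Those with $k\ge j$ share columns $1,\ldots,j$ of $A$.

Treat the two groups separately, and let $F$ be the shared columns. Multiply $(A,B,f)$ by the kernel basis $N$, and delete the shared positions from $NA$ and $NB$. Over $\R(\lambda)$, the null space of $N$ is exactly the column space of $F$. Each reduced matrix is therefore square and invertible, and the remaining entries of the solution, including the last, are unchanged.

We obtain two problems of the original form, of sizes $j$ and $m-j$, with the same $D$. Up to logarithmic factors, level $i$ of the recursion costs $2^i(m/2^i)^{\theta-1}D$. These costs are summable since $\theta>2$.
\end{proof}

We now check \eqref{eq:system}. Eliminating $w$ and $w'$ gives
\[
(G+U\Pi U^T+\lambda I)\alpha=Y,\qquad r=\Yt-(H+V\Pi U^T)\alpha,
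\]
\[
(G+U\Pi'U^T+\lambda I)\gamma=(H+V\Pi'U^T)^Tr .
\]
So the system has a unique solution over $\R(\lambda)$ for all $\Pi,\Pi'$. If $\Pi=\Pi'$ selects the first $i$ variables of the block, then $r$ is the test residual of the corresponding model. Moreover
\[
Y^T\gamma=\alpha^T(H+V\Pi U^T)^Tr=(\Yt-r)^Tr,
\]
and hence $E=r^Tr$.

Order the unknowns as $w_1,w_1',w_2,w_2',\ldots$, followed by $\alpha,r,\gamma,E$. Let $A$ and $B$ be the coefficient matrices for $\Pi=\Pi'=I$ and $\Pi=\Pi'=0$ respectively. Every $M_k$ is then an instance of \eqref{eq:system}, and $M_{2i}$ corresponds to the $i$th model of the block. There are at most $5n+1$ rows, each of degree at most one. Lemma~\ref{lem:replace} with $D=5n+1$ therefore gives all the $E_k(\lambda)$ for the block in $\Ot(n^\theta)$ operations. Updating $G$ and $H$ costs $O(n^\theta)$.

Each $E_k$ has degree $O(n)$ and no pole in $(0,\infty)$. Reducing it to lowest terms and evaluating it on the grid, in batches of $n$ points, takes $\Ot(n+L)$ operations \citep[Chapters~10 and~11]{gg}. Summing over blocks and models completes the proof. \qed

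\section{Proofs of Theorem~\ref{thm:ridge} and Corollary~\ref{cor:one}}
A trilinear form has \emph{border rank} at most $R$ if it is a limit of sums of $R$ products of three linear forms, one in each group of variables. We use the following case of the asymptotic sum inequality \citep{schonhage}.

\medskip\noindent\textbf{Independent products.} \emph{For $d\ge2$, the form $\sum_{b=1}^q\mathrm{tr}(A_bB_bC_b)$, in $3q$ separate $d\times d$ matrices of variables, has border rank at least $qd^\omega$.}

\medskip\noindent See \citet[Chapters~15 and~20]{bcs} for this statement over $\mathbb{C}$. It implies the real statement because the two fields have the same $\omega$.

\subsection{From decisions to cubic forms}
\begin{lem}\label{lem:tree}
Let $\Phi_1,\ldots,\Phi_N$ be rational functions of $u$ that are regular and zero at $u=0$. Suppose a finite computation tree, whose inputs are affine functions of $(u,v)$, decides whether $v_i>\Phi_i(u)$ for all $i$. Assume that for all $(u,v)$ near zero with $v_i\ne\Phi_i(u)$ for every $i$, it is correct and uses at most $T$ multiplications and divisions. Then the cubic Taylor term of $\sum_i\Phi_i$ at zero is a limit of sums of $T$ products of three linear forms.
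\end{lem}

\begin{proof}
\emph{Step 1: finding $N$ independent tests.} Put $t=v-\Phi(u)$. Nodes following a division by the zero function are never reached, and we discard them. Every other test examines a rational function of $(u,t)$.

Choose $w_1,\ldots,w_N>0$ linearly independent over $\mathbb{Q}$, and write $\epsilon^ws=(\epsilon^{w_i}s_i)_i$ and $s^a=\prod_is_i^{a_i}$. Consider a test $\varphi$ that is not identically zero. Its numerator and denominator each have a unique monomial in $t$ of least $w$-weight, whose coefficient is a nonzero polynomial in $u$. Fix $u_0$, arbitrarily near zero, at which none of these finitely many coefficients vanishes. Then for some $a\in\mathbb{Z}^N$ and some rational $c$ with $c(u_0)\neq0$,
\begin{equation}\label{eq:lead}
\epsilon^{-a^Tw}\varphi(u,\epsilon^ws)\longrightarrow c(u)s^a\qquad\text{as }\epsilon\downarrow0 .
\end{equation}
All derivatives in $(u,s)$ also converge, near each point $(u_0,s)$ with $s\in\{-1,1\}^N$.

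For such $s$ and small $\epsilon$, the path followed by $(u,t)=(u_0,\epsilon^ws)$ does not depend on $\epsilon$. Consider the path for $s=\mathbf 1$, and the exponents $a$ of its nonzero tests. These exponents span $\mathbb{F}_2^N$ modulo two. Otherwise some $s\in\{-1,1\}^N\setminus\{\mathbf 1\}$ would have $s^a=1$ for all of them. That input would follow the same path, although it requires the opposite answer. We may therefore choose tests $\varphi_1,\ldots,\varphi_N$ on the path whose exponent matrix $(a_{ji})$ has odd, and hence nonzero, determinant.

\emph{Step 2: their level set approximates the graph of $\Phi$.} Consider the equations
\begin{equation}\label{eq:level}
\varphi_j(u,\epsilon^ws)=\varphi_j(u_0,\epsilon^w\mathbf 1),\qquad j\in[N].
\end{equation}
After the rescaling in \eqref{eq:lead}, their Jacobian in $s$ at $(u_0,\mathbf 1)$ tends to the invertible matrix $(c_j(u_0)a_{ji})$. For small $\epsilon$ they thus define an analytic function $s_\epsilon(u)$ near $u_0$. By implicit differentiation, its first three derivatives at $u_0$ stay bounded as $\epsilon\downarrow0$.

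In the original coordinates, \eqref{eq:level} has an invertible Jacobian in $v$, and its solution is
\[
v_\epsilon(u)=\Phi(u)+\epsilon^ws_\epsilon(u).
\]
So the cubic Taylor term of $\sum_iv_{\epsilon,i}$ at $u_0$ converges to that of $\sum_i\Phi_i$.

\emph{Step 3: the cubic term of the level set.} Fix a small $\epsilon$. Let $\xi_1,\ldots,\xi_{T'}$, with $T'\le T$, be the results of the multiplications and divisions on the path. Every quantity on the path is affine in $(u,v,\xi)$. Each of these $T'$ operations can be written as an equation $AB=C$ with $A,B,C$ affine, and \eqref{eq:level} adds $N$ affine equations. Writing $x$ for the displacement of $(u,v,\xi)$ from its base value, the whole system is
\[
\Lambda x+Q(x,x)=0,\qquad Q(x,x)=\sum_{r=1}^{T'}\ell_r(x)\ell_r'(x)e_r .
\]
Here $\Lambda$ is linear, $Q$ is symmetric and bilinear, $\ell_r,\ell'_r$ are linear forms, and $e_r$ are unit vectors.

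The block $J$ of $\Lambda$ acting on $(v,\xi)$ is invertible. Indeed, the first $T'$ equations are triangular in $\xi$ with nonzero diagonal, and eliminating $\xi$ leaves the Jacobian in $v$ from Step~2. Define the linear map $Ry=(0,-J^{-1}y)$.

Expand the solution as $x=x_1+x_2+x_3+\cdots$, with $x_j$ homogeneous of degree $j$ in $u-u_0$. For $j\ge2$ the $u$-component of $x_j$ is zero. Comparing degrees gives $x_2=RQ(x_1,x_1)$, and then
\[
x_3=2RQ(x_1,x_2)=\sum_{r=1}^{T'}\ell_r(x_1)\,\ell_r'(x_1)\cdot2RQ(x_1,Re_r).
\]
Summing the $v$-components expresses the cubic term of $\sum_iv_{\epsilon,i}$ as a sum of at most $T$ products of three linear forms. Finally let $\epsilon\downarrow0$, and then $u_0\to0$.
\end{proof}

\subsection{The design}
Let $d=\lfloor(n-2)/5\rfloor\ge2$, $q=\lfloor(p-2)/(5d)\rfloor\ge1$ and $N=qd$. The vector $u$ consists of matrices $W_1,\ldots,W_q\in\R^{d\times d}$ and vectors $g_i,h_i\in\R^d$ for $i\in[N]$. Set $W_0=0$ and $g_0=h_0=0$.

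Training columns lie in $\R\times\R\times\R^d\times\R^d$, and $Y=(1,1,0,0)$. There is one test point $z$, with response $-1$. Any further training or test rows are zero. The prediction of model $k$ is
\begin{equation}\label{eq:pred}
f_k=\Big(\sum_{j\le k}z_jX_j\Big)^T\Big(\lambda I+\sum_{j\le k}X_jX_j^T\Big)^{-1}Y,
\end{equation}
and its test error is $(1+f_k)^2$.

A \emph{control column} is $(1,0,0,0)$, and no other column uses the first coordinate. After $c$ control columns, their contribution to \eqref{eq:pred} is the sum of their test entries divided by $\lambda+c$. We can therefore set this contribution to any sequence of values, using test entries that are linear in those values.

Begin with two control columns, setting the contribution to $0$ and then to $1$. For $b=1,\ldots,q$, append the $d$ columns
\[
(0,0,e_j,(W_b-W_{b-1})e_j),\qquad j\in[d],
\]
with test entries zero. Follow these, for each $i=(b-1)d+1,\ldots,bd$, by four columns:
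\begin{enumerate}
\item $(0,1,g_i-g_{i-1},0)$, with test entry $0$;
\item $(0,0,0,h_i-h_{i-1})$, with test entry $-1$;
\item a control column setting the contribution to $v_i$, whose position we call $k_i$;
\item a control column restoring the contribution to $1$.
\end{enumerate}
This uses $2+5qd\le p$ columns. Fill the remainder with control columns that keep the contribution at $1$. All entries are affine in $(u,v)$.

At $k=k_i$, the matrix inverted in \eqref{eq:pred}, with its first coordinate omitted, is
\[
\begin{pmatrix}\lambda+i&g_i^T&0\\ g_i&(\lambda+b)I&W_b^T\\0&W_b&\lambda I\end{pmatrix}
+\text{a block diagonal matrix that is quadratic in }u .
\]
Expanding its inverse about $u=0$ shows that $f_{k_i}=v_i-\Phi_i(u)$, where $\Phi_i$ is rational and
\begin{equation}\label{eq:phi}
\Phi_i(u)=\frac{h_i^TW_bg_i}{\lambda(\lambda+b)(\lambda+i)}+O(\|u\|_2^4).
\end{equation}

Model $1$ has error $1$. For $(u,v)$ near zero, the error of model $k_i$ is above or below $1$ according to whether $v_i$ is above or below $\Phi_i(u)$. Every other model has error near $4$. So, away from ties, model $1$ is selected exactly when $v_i>\Phi_i(u)$ for all $i$, and Lemma~\ref{lem:tree} applies.

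By \eqref{eq:phi}, after rescaling each $g_i$, the cubic term of $\sum_i\Phi_i$ is
\[
\sum_{b=1}^q\ \sum_{i=(b-1)d+1}^{bd}h_i^TW_bg_i .
\]
This is the trilinear form of $q$ independent $d\times d$ matrix products. In a product of three linear forms, the part that is trilinear in $(h,W,g)$ is a sum of six products with one factor from each group. Hence $6T\ge qd^\omega$. Since $qd\ge(p-2)/10\ge p/12$, $d\ge n/10$ and $\omega\le3$, we obtain $T\ge pn^{\omega-1}/7200$. This proves Theorem~\ref{thm:ridge}. \qed

\subsection{Comparison with a single fit}
Theorems~\ref{thm:upper} and~\ref{thm:ridge} give the exponent $a+\omega-1$ for selection. Let $\omega(a)\geq\omega$ be the exponent for multiplying an $n\times n^a$ matrix by an $n^a\times n$ matrix. By \eqref{eq:fits}, a single fit has exponent at most $\omega(a)$. It has exponent at least $a+1$, since it depends on every entry of $X$. Splitting into square blocks gives $\omega(a)\le a+\omega-1$, which settles the case $\omega=2$.

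Suppose $\omega>2$. The function $b\mapsto\omega(b)-b$ is convex, equals $\omega-1$ at $b=1$, and tends to $1$ as $b\to\infty$ \citep{lr}. (It is now known to be at most $1+1/(4b)$ for $b\ge1$; see \citealp{uz}.) Choose $b>a$ with $\omega(b)-b<\omega-1$. Convexity on $[1,b]$ gives $\omega(a)<a+\omega-1$, proving Corollary~\ref{cor:one}. \qed

\section{Proof of Theorem~\ref{thm:lasso}}
\subsection{The design}
Take a formula with $\nu$ variables and $d$ clauses of bounded size. By deleting or adding repeated clauses, we may assume $\nu\le d\le\nu^{O(1)}$. Split the variables into three groups with sizes in the ratio $1:\kappa:\ell$, up to rounding, the last being empty if $\ell=0$. The groups have $P$, $K$ and $L$ assignments respectively, so $PKL=2^\nu$.

Let $A_i,B_k,C_l\in\{0,1\}^d$ indicate the clauses satisfied by these partial assignments. In $\{0,1\}^{2d}$, define
\[
a_i=(\mathbf 1-A_i,A_i),\qquad b_k=(B_k,\mathbf 1),\qquad c_l=(C_l,0).
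\]
Write $\vee$ and $\wedge$ for the entrywise maximum and minimum. Then $\|a_i\|_2^2=d$ and
\begin{equation}\label{eq:unsat}
a_i^T(b_k\vee c_l)=d-U_{ikl},
\end{equation}
where $U_{ikl}$ is the number of clauses left unsatisfied by the combined assignment.

Put $m=\max(K,L,d)$ and $\delta=m^{-4}$. In the estimates below, constants in $O(\cdot)$ are absolute, and $\nu$ is taken to be large. We work in $\R^5\oplus\R^{2d}$, with unit vectors $e_1,\ldots,e_5$ and $f_1,\ldots,f_{2d}$, and regard $a_i,b_k,c_l$ as lying in the second summand. We first study the objective
\[
F(\beta)=\tfrac12\|y-X\beta\|_2^2+\tau\|\beta\|_1,\qquad y=2e_1+2e_2+2e_3+e_4,
\]
on the grid $\tau_l=1-l\delta$, $l\in[L]$. With $\gamma_j=1-j\delta^2-j^2\delta^3/2$, the columns are, in order,
\begin{align*}
x^0&=(1+\delta^2)e_1,\\
x^f_j&=e_1+f_j, && j\in[2d],\\
x^a_i&=e_1+de_5+a_i/(d-\tfrac12), && i\in[P],\\
x^c_j&=\gamma_je_3+j\delta^2e_4-\delta^2c_j, && j\in[L],\\
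x^b_j&=(1+j\delta^3)e_2-\delta^2b_j, && j\in[K].
\end{align*}
The set $S_k$ ends at $x^b_k$. The test point is $1$ on the columns $x^a_i$ and $0$ elsewhere. Its response is $\Yt=\xi_0/d^2$, where $\xi_0=\delta^2/(2d-1)$.

\subsection{The residual without the columns $x^a_i$}
Fix $(k,l)$ and put $\tau=\tau_l$. Let $\beta^\circ$ minimise $F$ over the columns of $S_k$ other than the $x^a_i$, and let $r^\circ$ be its residual. We approximate $r^\circ$ by $r=\sum_{j=1}^4r_je_j+u$, where
\[
r_1=\frac{\tau}{1+\delta^2},\qquad u=\delta^2r_1(b_k\vee c_l),\qquad r_4=1-l\delta^2,
\]
\[
r_2=\frac{\tau+\delta^2b_k^Tu}{1+k\delta^3},\qquad
r_3=\frac{\tau-l\delta^2r_4+\delta^2c_l^Tu}{\gamma_l}.
\]
Note that $r_1,r_2,r_3$ all equal $1-l\delta+O(m\delta^2)$.

By construction $r^Tx^0=r^Tx^b_k=r^Tx^c_l=\tau$. Also $r^Tx^f_j=\tau$ if $(b_k\vee c_l)_j=1$, and $r^Tx^f_j=r_1<\tau$ otherwise. For $j<k$,
\[
r^Tx^b_j-\tau=-(k-j)\delta^3r_2+O(m\delta^4)<0 .
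\]
For $j\ne l$, using $m^3\delta=1/m$,
\begin{align*}
r^Tx^c_j-\tau&=(j-l)\delta^2(r_4-r_3)-\tfrac12(j^2-l^2)\delta^3r_3+O(m\delta^4)\\
&=-\tfrac12(j-l)^2\delta^3+O(m^3\delta^4)<0 .
\end{align*}
All these inner products are $1+o(1)$, so they lie in $[0,\tau]$.

Define $\tilde\beta$ to be zero except for
\[
\tilde\beta^b_k=\frac{2-r_2}{1+k\delta^3},\quad
\tilde\beta^c_l=\frac{2-r_3}{\gamma_l},\quad
\tilde\beta^f=\delta^2(b_k\wedge c_l),\quad
\tilde\beta^0=\frac{2-r_1-\|\tilde\beta^f\|_1}{1+\delta^2}.
\]
This vector is nonnegative, and is supported on columns $x$ with $r^Tx=\tau$. By the KKT conditions, $r$ is the exact Lasso residual for the response $X\tilde\beta+r$.

This response agrees with $y$ along $e_1,e_2,e_3,e_5$. Both $\tilde\beta^b_k$ and $\tilde\beta^c_l$ are $1+O(m\delta)$. The discrepancy along $e_4$ is therefore $l\delta^2(\tilde\beta^c_l-1)=O(m^2\delta^3)$. Since $b_k+c_l=b_k\vee c_l+b_k\wedge c_l$, the discrepancy along each $f_j$ is $O(m\delta^3)$. The residual is a projection of the response onto a convex set, and projections do not increase distances. Hence $\|r^\circ-r\|_2=O(m^2\delta^3)$.

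Both $r$ and $r^\circ$ are orthogonal to $e_5$, and $\|x^a_i-de_5\|_2^2\le2$. Using \eqref{eq:unsat} and $\tau-r_1=\delta^2r_1$, we obtain
\begin{equation}\label{eq:score}
(x^a_i)^Tr^\circ-\tau=\delta^2r_1\frac{1-2U_{ikl}}{2d-1}+O(m^2\delta^3)
=\xi_0\{1-2U_{ikl}+O(1/m)\}.
\end{equation}
In particular $(x^a_i)^Tr^\circ>0$.

\subsection{The test error}
For any $\beta$ supported on $S_k$, expanding the square and using $(X\beta^\circ)^Tr^\circ=\tau\|\beta^\circ\|_1$ gives
\begin{equation}\label{eq:expand}
F(\beta)-F(\beta^\circ)=\tfrac12\|X(\beta-\beta^\circ)\|_2^2+\sum_{j\in S_k}\big(\tau|\beta_j|-\beta_jX_j^Tr^\circ\big).
\end{equation}
The summands for columns other than the $x^a_i$ are nonnegative. Now let $\beta$ be any minimiser on $S_k$. Its test prediction is $s=\sum_i\beta^a_i$.

Suppose first that $(k,l)$ has no satisfying completion, so that $U_{ikl}\ge1$ for all $i$. By \eqref{eq:score}, $|(x^a_i)^Tr^\circ|<\tau$ for all $i$. Then \eqref{eq:expand} forces every $\beta^a_i$ to be zero, and $E_{k,l}=\Yt^2$.

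Suppose instead that there is a satisfying completion. Then
\[
\xi:=\max_i(x^a_i)^Tr^\circ-\tau=\xi_0\{1+O(1/m)\}\in(0,\tau).
\]
The summand for $x^a_i$ is at least $-\xi\beta^a_i$. For $\beta^a_i\ge0$ this follows from the definition of $\xi$, and for $\beta^a_i<0$ the summand is at least $\tau|\beta^a_i|$. The $e_5$-component of $X(\beta-\beta^\circ)$ is $ds$, so
\[
F(\beta)-F(\beta^\circ)\ge\tfrac12d^2s^2-\xi s .
\]
On the other hand $\|x^a_i\|_2^2\le d^2+2$. Starting from $\beta^\circ$ and optimising only the coefficient of a column attaining $\xi$ therefore lowers $F$ by at least $\xi^2/\{2(d^2+2)\}$. Combining the two bounds,
\[
\Big(ds-\frac\xi d\Big)^2\le\frac{\xi^2}{d^2}-\frac{\xi^2}{d^2+2}\le\frac{2\xi^2}{d^4}.
\]
Thus $s=\Yt\{1+O(1/d)\}$, and $E_{k,l}=O(\Yt^2/d^2)$.

Consequently, if the formula is satisfiable and $\nu$ is large, every pair within a factor $C$ of the least test error has a satisfying completion.

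\subsection{Standardisation and running time}
The entries of $X$ have common denominator $D=2(2d-1)\delta^{-3}$. So $D^2(d^2+2-\|X_j\|_2^2)$ is a nonnegative integer of size $m^{O(1)}$. Each power of two is a square or a sum of two equal squares, so the binary expansion writes this integer as a sum of $O(\log m)$ squares. This gives rational vectors $w_j$, of a common length $O(\log m)$, with $\|X_j\|_2^2+\|w_j\|_2^2=d^2+2$.

Replace $X_j$ by the two columns $(X_j,w_j)$ and $(X_j,-w_j)$, each with the test entry and subset memberships of $X_j$. Replace $y$ by $(y,0)$. At coefficients $(\beta^+,\beta^-)$, the new objective is at least $F(\beta^++\beta^-)$, with equality when $\beta^+=\beta^-$. So for every new minimiser, $\beta^++\beta^-$ minimises $F$ and gives the same test prediction.

Finally, stack the training data on top of their negatives and take $\lambda_l=2\tau_l/n$. This centres the data, and makes the Lasso objective in \eqref{eq:fits} a multiple of the one just considered. The largest value of $|X_j^Ty|$ in the original design is $2(1+\delta^2)$, so
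\[
\lambda_l/\lambda_{\max}=\tau_l/\{2(1+\delta^2)\}\in[1/3,1/2].
\]

We have $p=2(1+2d+P+K+L)=\Theta(P)$, so $K=\Theta(p^\kappa)$, $L=\Theta(p^\ell)$ and $KLp=\Theta(2^\nu)$. Also $n=O(d+\log m)=(\log p)^{O(1)}$, and all inputs have $O(\log p)$ bits.

To decide satisfiability, build this instance, run the supposed algorithm, and try all $P$ completions of the pair it returns. The total time is
\[
\big(2^{(1-\epsilon)\nu}+2^{\nu/(1+\kappa+\ell)}\big)\nu^{O(1)}.
\]
Both exponential rates are below one and do not depend on the clause size. This contradicts SETH. \qed

\end{document}
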